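# Group Robust Preference Optimization without Averaging: Near-Optimal Rates for the Last Iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group Robust Preference Optimization (GRPO) trains a policy by stochastic gradient descent while weighting groups exponentially in their cumulative losses. Its $O(T^{-1/2})$ guarantee concerns the average iterate, but the algorithm returns the last one. We ask what can be guaranteed for the returned policy. With the standard tuning, its excess worst-group loss can be a constant at any large horizon, even with two groups and one parameter. GRPO's trade-off parameter, which mixes the weights with the uniform distribution in the policy step, does not restore the rate. We then show that storing the mixed weights, together with a geometrically decaying learning rate, does restore it. For $K$ balanced groups and any bounded convex Lipschitz loss, the last iterate has error $\tilde O(\sqrt{K/T})$, which is optimal up to logarithms. The same proof gives a near-optimal rate for the last primal iterate of plain projected stochastic gradient descent ascent on convex-concave problems. For weakly convex losses, which include smooth neural policies, it improves the sample complexity bound of that method from $O(\epsilon^{-8})$ to $O(\epsilon^{-6})$.

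## 1 Introduction

Preference data for aligning language models often pools several groups of labelers, and a policy that fits the pool may fit one group poorly. Ramesh et al. [1] address this with GRPO, which minimizes the largest group loss under Direct or Identity Preference Optimization (DPO [2], IPO [3]). Each step raises the weight of the sampled group according to its loss and then takes a weighted gradient step on the policy.

Their convergence result bounds the worst-group loss of the average of all iterates, whereas their algorithm outputs the final iterate. The difference matters. The underlying regret argument controls each group's loss on average over time, so a group that was served well early may be served badly at the end. For neural policies, there is also no convexity to justify averaging. This raises the following question.

*If the policy is trained by plain stochastic gradient descent (SGD), and we control only the group weights and the learning rate, can the final policy be as good for the worst group as the averaged one?*

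The answer is yes, up to logarithms, but the cumulative weights of GRPO do not achieve it. The appendix of [1] mixes the weights with a fixed distribution in order to trade worst-case against average performance. We show that the position of this mixing step is decisive. Used only in the policy step, it leaves a polynomial gap. Written back into the stored weights, it allows a near-optimal rate.

**Related work.** GRPO adapts the group distributionally robust optimization method of Sagawa et al. [4], whose analysis rests on [5]. Near-optimal sample complexities were obtained in [6, 7, 8], all for averaged iterates. For ordinary convex minimization, the last iterate of SGD is well understood [9, 10, 11, 12], and geometric learning-rate decay is studied in [13, 14]. These results need unbiased subgradients of the objective. Here one sample does not reveal the worst group, so such subgradients are unavailable. We borrow from Zamani and Glineur [11] and Liu and Zhou [12] the idea of a comparator that moves from the optimum toward the iterates.

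In games, multiplicative weights can move away from equilibrium [15]. Known ways to obtain a good last iterate change the update, for example by anchoring [16], by negative step sizes [17], or by making the iterate itself a running average [18, 19]. The closest precedent for our lower bound is due to Cai et al. [20], who show that optimistic methods with long memory have no uniform last-iterate rate in matrix games. Our weight update is the fixed-share rule of Herbster and Warmuth [21], whose discounted regret is analyzed in [22]. It also appears as a smoothing step in DoReMi [23]. To our knowledge, no near-optimal rate was known for the unaveraged iterate of stochastic gradient descent ascent (SGDA) on general convex-concave problems.

For nonconvex-concave problems, the best bound we know for plain SGDA is $O(\epsilon^{-8})$ samples [24, 25]. Order $\epsilon^{-6}$ is attained by methods with proximal terms and inner loops [26, 27]. Smoothed descent ascent [28] pulls the iterate toward a moving average. In our work the moving average appears only in the proof.

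**Main Contributions.** (i) We show that the last iterate of GRPO has no uniform polynomial rate under the common learning-rate schedules, and that no trade-off parameter gives it the rate $T^{-1/2}$ (Theorem 1). (ii) We prove that fixed-share weights and geometric decay give the last iterate a near-optimal rate (Theorem 2). (iii) We give a stationarity guarantee for neural policies (Theorem 3). (iv) We extend both guarantees to plain SGDA on general minimax problems (Theorem 4).

## 2 Background

**Preference losses.** A comparison $\xi=(x,y_w,y_l)$ consists of a prompt, a preferred response and a rejected response. Its loss is $\ell(\theta;\xi)=\psi(h_\theta(\xi))$, where
$$h_\theta(\xi)=\ln\frac{\pi_\theta(y_w|x)}{\pi_{\rm ref}(y_w|x)}-\ln\frac{\pi_\theta(y_l|x)}{\pi_{\rm ref}(y_l|x)}.$$
DPO uses $\psi(h)=\ln(1+e^{-\beta h})$ and IPO uses $\psi(h)=(h-\frac1{2\beta})^2$. For a log-linear policy with features $\phi$ and a uniform reference policy, $h_\theta(\xi)=\langle\phi(x,y_w)-\phi(x,y_l),\theta\rangle$, and both losses are convex.

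Group $g\in\{1,\dots,K\}$ has dataset $\mathcal D_g$, which is a fraction $p_g$ of the data. We write
$$p=\min_g p_g,\qquad L_g(\theta)=\mathbb E_{\xi\sim\mathcal D_g}\,\ell(\theta;\xi),\qquad \mathcal L_{\rm GR}(\theta)=\max_g L_g(\theta).$$
Throughout, $\Theta\subseteq\mathbb R^d$ is closed and convex with Euclidean projection $\mathrm P_\Theta$. On $\Theta$ we assume $0\le\ell\le B$ and $\|\nabla\ell\|\le G$. For nonsmooth losses, $\nabla\ell$ denotes a subgradient. The horizon is $T\ge3$.

**GRPO.** The weights $\alpha_0$ are uniform. Step $t$ draws $g_t\sim(p_1,\dots,p_K)$ and $\xi_t\sim\mathcal D_{g_t}$, and computes
$$\hat L_{t,g}=\frac{\mathbf 1[g=g_t]}{p_g}\,\ell(\theta_t;\xi_t),\qquad \tilde\alpha_{t,g}=\frac{\alpha_{t,g}\,e^{\eta_\alpha\hat L_{t,g}}}{\sum_{g'}\alpha_{t,g'}\,e^{\eta_\alpha\hat L_{t,g'}}},\tag{1}$$
$$\theta_{t+1}=\mathrm P_\Theta\Big(\theta_t-\eta_t\,\frac{\tilde\alpha_{t,g_t}}{p_{g_t}}\,\nabla\ell(\theta_t;\xi_t)\Big).\tag{2}$$
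It then sets $\alpha_{t+1}=\tilde\alpha_t$. With constant $\eta_t$, this is Algorithm 1 of [1].

The trade-off objective of [1] is $\chi\mathcal L_{\rm GR}$ plus $1-\chi$ times the mean group loss. Accordingly, *GRPO with trade-off parameter* $\chi\in[0,1]$ replaces $\tilde\alpha_{t,g_t}$ in (2) by $(1-\chi)/K+\chi\tilde\alpha_{t,g_t}$. The stored weights are unchanged.

## 3 The Policy That GRPO Returns

We describe a deterministic learning-rate schedule by two numbers. Let $A=\sum_{t<T}\eta_t$. Let $\tau$ be the largest integer with $\sum_{t<\tau}\eta_t\le A/10$, and put $\kappa=\tau/T$. Constant, inverse square root, linear and cosine schedules have $\kappa=\Omega(1)$. The geometric schedule $\eta_t=\eta_0T^{-t/T}$ has $\kappa=\Omega(1/\ln T)$.

**Theorem 1.** *Fix the DPO or IPO loss with any $\beta>0$. There are constants $c,C,T_0>0$ with the following property. Let $T\ge T_0$, $\chi\in[0,1]$, $\eta_\alpha\ge0$ and $\eta_t\in(0,1]$, with $\kappa\ge T^{-1/20}$. Put*
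$$\omega=\frac{\kappa^2}{\sqrt{1+(1-\chi)A}}.$$
*Then there are a log-linear instance and a starting point for which GRPO with trade-off parameter $\chi$ satisfies*
$$\mathbb E\,\mathcal L_{\rm GR}(\theta_T)-\min_\Theta\mathcal L_{\rm GR}\ \ge\ c\,\max\Big\{1-\chi,\ \frac{\omega}{\ln T}\Big\}.$$
*The instance has two groups of equal size, scalar features bounded by $1$, and an interval $\Theta$ of length $1$. If $\eta_\alpha\ge C\ln T/(\omega T)$, the factor $\ln T$ in the bound can be omitted.*

The proof is in Appendix A.

### 3.1 Further Discussion and Insights

**Cumulative weights.** Take $\chi=1$ and constant step sizes of order $T^{-1/2}$. This is the tuning under which the average iterate has error $O(T^{-1/2})$, yet the last iterate has worst-case error $\Omega(1)$. For every schedule listed above and every $\eta_\alpha$, the worst-case error is $\Omega(1/\ln^3T)$.

In the hard instance, one group has the smaller loss for a long time, and its weight becomes negligible. The other group slowly pulls the policy past the minimax point. The first group is now the worst off, but its cumulative loss does not catch up before training ends. Control theory calls this integrator windup; see [29] for the view of multipliers as integral controllers.

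**The trade-off parameter.** Choosing $\chi<1$ gives every group some influence on the policy, at the price of a bias of order $1-\chi$. It places no limit on how small a stored weight can become. Minimizing the bound over $\chi$ leaves $\tilde\Omega((1+A)^{-1/3})$ for the listed schedules. This is $\tilde\Omega(T^{-1/6})$ at the usual scale $A=\tilde O(\sqrt T)$, and $\tilde\Omega(T^{-1/3})$ at every scale the theorem allows.

## 4 Algorithm

We keep the sampling rule, the gradient estimator and the update order of GRPO, and add one line.

> **Algorithm 1: GRPO with fixed share**
>
> **Input:** horizon $T$, learning rates $(\eta_t)$, weight step $\eta_\alpha$, and $\theta_0\in\Theta$. Set $\alpha_{0,g}=1/K$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw $g_t\sim(p_1,\dots,p_K)$ and $\xi_t\sim\mathcal D_{g_t}$.
> 2. Compute $\tilde\alpha_t$ by (1) and $\theta_{t+1}$ by (2).
> 3. Store $\alpha_{t+1,g}=(1-\frac1T)\tilde\alpha_{t,g}+\frac1{KT}$ for every $g$.
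>
> **Return** $\pi_{\theta_T}$.

We tune the weight step through a parameter $\lambda\in[1/T,1/2]$, whose inverse is the length of the window used in the analysis:
$$\gamma=\sqrt{\lambda\ln(KT)/p},\qquad \eta_\alpha=p\gamma/B.\tag{3}$$

**Theorem 2.** *Suppose each $\ell(\cdot\,;\xi)$ is convex and $\Theta$ has diameter at most $D$. Run Algorithm 1 with $\lambda=(\ln T)/T$, with $\eta_\alpha$ as in (3), and with*
$$\eta_t=\frac{D\sqrt{p\lambda}}{3G}\;T^{-t/T}.$$
*Then*
$$\mathbb E\,\mathcal L_{\rm GR}(\theta_T)-\min_\Theta\mathcal L_{\rm GR}\ \le\ 12\,(B+GD)\sqrt{\frac{\ln^3T\,\ln(KT)}{pT}}.$$

The proof is in Appendices B and C. The theorem covers the DPO, IPO and hinge losses of log-linear policies, and it needs neither smoothness nor strong convexity. For comparison, the bound in [1] for the *average* iterate has order $(GD+B\sqrt{K\ln K})/\sqrt{pT}$.

**Optimality.** For convex losses, every algorithm that uses $T$ samples has worst-case error $\Omega((GD+B\sqrt K)/\sqrt T)$, even if it chooses which groups to sample [6, Theorem 5]. Theorem 2 matches this up to logarithms when the groups are balanced and $GD=O(B)$. Appendix C shows that a different sampling rule matches both terms, up to logarithms, in general.

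**Why does the last iterate converge?** Line 3 keeps every log-weight above $-\ln(KT)$. The weights therefore have small regret over the most recent $1/\lambda$ steps, whatever happened earlier.

The proof tracks two moving averages that the algorithm never computes: $u_t$, of the iterates, and $m_t$, of the weighted training loss. Small recent regret implies that $\mathcal L_{\rm GR}(u_t)$ is not much larger than $m_t$. Comparing the SGD step with $u_t$ then shows that
$$m_t+\frac{\lambda(1-\lambda)}{2\eta_t}\,\|\theta_t-u_t\|^2$$
is almost nonincreasing in expectation. Because $u_t$ moves toward $\theta_t$, the squared distance gains a factor $(1-\lambda)^2$ at each step, and this pays for the decay of $\eta_t$. At time $T$ the coefficient of the squared distance is roughly $\sqrt T$, which transfers the guarantee from $u_T$ to $\theta_T$.

### 4.1 Neural Policies

A function is $\rho$-weakly convex if adding $\frac\rho2\|\theta\|^2$ makes it convex. The DPO and IPO losses have this property for some $\rho$ whenever $h_\theta$ is twice continuously differentiable and $\Theta$ is compact. Following [30], we measure stationarity of a $\rho$-weakly convex objective $f$ through its Moreau envelope
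$$M(\theta)=\min_{u\in\Theta}\big\{f(u)+\rho\|u-\theta\|^2\big\}.$$
If $\hat\theta$ is the minimizer, then $\nabla M(\theta)=2\rho(\theta-\hat\theta)$.

**Theorem 3.** *Suppose each $\ell(\cdot\,;\xi)$ is $\rho$-weakly convex with $\rho>0$, and that $\gamma:=(\ln(KT)/(pT))^{1/3}\le1$. Run Algorithm 1 with $\lambda=1/(\gamma T)$, with $\eta_\alpha$ as in (3), and with $\eta_t=\lambda/(4\rho)$. Then the envelope of $f=\mathcal L_{\rm GR}$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla M(\theta_t)\|^2\ \le\ 448\,\rho B\gamma+134\,G^2\gamma^2.$$

Thus $\tilde O(p^{-1}\epsilon^{-6})$ comparisons suffice for a uniformly random checkpoint to satisfy $\mathbb E\|\nabla M\|^2\le\epsilon^2$.

### 4.2 Stochastic Gradient Descent Ascent

The argument does not depend on the group structure. Let $\mathcal A$ be a compact convex subset of a Euclidean space, with diameter at most $D_{\mathcal A}$. Let $\Phi:\Theta\times\mathcal A\to\mathbb R$ be continuous, $G$-Lipschitz in $\theta$ and concave in $\alpha$, and put $f=\max_{\alpha\in\mathcal A}\Phi(\cdot,\alpha)$. Plain SGDA is
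$$\theta_{t+1}=\mathrm P_\Theta(\theta_t-\eta_t\hat v_t),\qquad \alpha_{t+1}=\mathrm P_{\mathcal A}(\alpha_t+\eta_\alpha\hat z_t).$$
Here $\hat v_t$ and $\hat z_t$ are conditionally unbiased estimates of a subgradient in $\theta$ and a supergradient in $\alpha$ at $(\theta_t,\alpha_t)$. They may come from the same sample. Their conditional second moments are at most $\sigma^2$ and $\sigma_{\mathcal A}^2$, where $\sigma\ge G$.

**Theorem 4.** *Let $\eta_\alpha=D_{\mathcal A}\sqrt\lambda/\sigma_{\mathcal A}$.*

*(a) Suppose $\Phi$ is convex in $\theta$ and $\Theta$ has diameter at most $D$. With $\lambda=(\ln T)/T$ and $\eta_t=(D\sqrt\lambda/\sigma)\,T^{-t/T}$,*
$$\mathbb Ef(\theta_T)-\min_\Theta f\ \le\ \big(3\sigma D+4\sigma_{\mathcal A}D_{\mathcal A}\ln T\big)\sqrt{\frac{\ln T}{T}}.$$

*(b) Suppose $\Phi$ is $\rho$-weakly convex in $\theta$ with $\rho>0$, and $\Delta=f(\theta_0)-\inf_\Theta f<\infty$. With $\lambda=T^{-2/3}$ and $\eta_t=\lambda/(4\rho)$,*
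$$\frac1T\sum_{t<T}\mathbb E\|\nabla M(\theta_t)\|^2\ \le\ \frac{64\rho\,(\Delta+2\sigma_{\mathcal A}D_{\mathcal A})}{T^{1/3}}+\frac{6\sigma^2}{T^{2/3}}.$$

Part (a) includes bilinear games. It is consistent with the familiar cycling examples, because the dual domain is bounded and the dual iterate need not converge. Part (b) is the $O(\epsilon^{-6})$ bound, obtained with one sample per step and constant step sizes.

## 5 Conclusions

The policy that GRPO returns does not inherit the guarantee of the average iterate, because the weights can discount a group long after it has become the worst off. Bounding the stored log-weights and decaying the learning rate gives the returned policy a near-optimal guarantee, with the policy still trained by plain SGD.

**Limitations.** The schedules use the horizon $T$, and we do not show that geometric decay or the logarithmic factors are necessary. The instance in Theorem 1 depends on the horizon and the hyperparameters, so the theorem rules out uniform rates but not asymptotic convergence on a fixed instance. It does not cover adaptive optimizers, a time-varying $\eta_\alpha$, or schedules with $\kappa<T^{-1/20}$. The nonconvex guarantees concern a random checkpoint. We report no experiments.

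# Appendix

Appendix A proves the lower bound. Appendix B reduces the upper bounds to the discounted regret of the weights. Appendix C bounds that regret and completes the proofs of Theorems 2–4.

## A Proof of Theorem 1

Write $\nu=1-\chi$. All constants depend only on $\psi$, and $T$ is sufficiently large. "Error" means $\mathcal L_{\rm GR}(\theta)-\min_\Theta\mathcal L_{\rm GR}$.

**The instances.** For $0<j\le s\le s_0$ and $0\le r\le1/100$, give each group one comparison, so that
$$L_1(\theta)=\psi\Big(\frac{j\theta}{|\psi'(0)|}\Big),\qquad L_2(\theta)=\psi\Big(\frac{-s\theta}{|\psi'(0)|}\Big),\qquad \Theta=[r-1,r],\qquad\theta_0=r-1.$$
Since $\psi$ is smooth and $\psi'(0)<0$, we have $L_1'=-j+O(j^2)$ and $L_2'=s+O(s^2)$ on $\Theta$. Fix $s_0\le\min\{1/4,|\psi'(0)|\}$ small enough that
$$j/2\le-L_1'\le2j,\qquad s/2\le L_2'\le2s.$$
The losses cross at $0$, which is the minimax point. The error is at least $j|\theta|/2$ for $\theta\le0$ and at least $s\theta/2$ for $\theta\ge0$.

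The step before projection is $S_t=-2\eta_tq_tL'_{g_t}(\theta_t)$, where $q_t=\nu/2+\chi\alpha_{t+1,g_t}$. Unrolling the projections gives
$$\theta_t\le r-1+\max_{0\le k\le t}\sum_{i=k}^{t-1}S_i,\tag{4}$$
$$r-\theta_T\le\max\Big\{1-\sum_{i=\tau}^{T-1}S_i,\ \max_{\tau<k\le T}\Big(-\sum_{i=k}^{T-1}S_i\Big)\Big\}.\tag{5}$$
The log-odds of the weights are
$$\ln\frac{\alpha_{t,1}}{\alpha_{t,2}}=\eta_\alpha\Big(\sum_{i<t}(L_1-L_2)(\theta_i)+Z_t\Big),\tag{6}$$
where $Z_t$ is a martingale with bounded increments. By Doob's inequality there is a constant $C_0$ such that the event $\mathcal E=\{\max_{t\le T}|Z_t|\le C_0\sqrt T\}$ has probability at least $7/8$.

**Step 1: stalling.** Let $r=0$ and $j=\underline q\,s/16$ with $\underline q\in(0,1]$. Suppose that on $\mathcal E$ we have $q_t\ge\underline q$ whenever $g_t=2$. We claim that the expected error is at least $j/8$.

On $\mathcal E$ we have $S_t\le X_t$, where $X_t=4\eta_tj$ if $g_t=1$ and $X_t=-16\eta_tj$ if $g_t=2$. The $X_t$ are independent. With $x=16\eta_tj\le1/4$,
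$$\mathbb Ee^{4X_t}=\tfrac12(e^x+e^{-4x})\le1.$$
Ville's inequality, applied backward in time, gives $\Pr[\max_k\sum_{i=k}^{T-1}X_i\ge1/2]\le e^{-2}$. By (4), $\theta_T\le-1/2$ with probability at least $7/8-e^{-2}>1/2$. This proves the claim.

**Step 2: three cases.** Step 1 with $\underline q=\nu/2$ and $s=s_0$ gives expected error $\Omega(\nu)$, which is the first term of the bound. It also gives $\Omega(\omega)$ if $\nu>1/2$ or if $\omega<T^{-2/5}$. In the latter case $1+\nu A>\kappa^4T^{4/5}\ge T^{3/5}$, and $A\le T$ implies $\nu\ge T^{-2/5}/2$.

We may therefore assume $\nu\le1/2$ and $\omega\ge T^{-2/5}$. Let $\delta\le s_0$ be a small constant, chosen in Step 3.

Suppose $A<8/(\delta\omega)$. Take $r=0$ and $j=s=\delta\omega/64$. The upward steps total at most $4jA\le1/2$, so the error is at least $j/4=\Omega(\omega)$.

Suppose $\eta_\alpha<12\ln T/(\delta\omega T)$. Take $r=0$, $s=\delta\omega/(96\ln T)$ and $j=s/64$. Since $|L_1-L_2|\le4s$, on $\mathcal E$ the log-odds (6) have absolute value at most $1/2+O(T^{-1/10}\ln T)\le1$. Hence $q_t\ge1/4$, and Step 1 gives expected error $\Omega(\omega/\ln T)$. This is the only case that loses a logarithm, so we can take $C=12/\delta$.

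**Step 3: windup.** It remains to treat $A\ge8/(\delta\omega)$ and $\eta_\alpha\ge12\ln T/(\delta\omega T)$. Define $s$, $r$ and $j$ by
$$s=\frac{\delta\omega}{\kappa}=\frac{\delta\kappa}{\sqrt{1+\nu A}},\qquad r=\frac\kappa{100},\qquad\Big(1-\frac\nu2\Big)j-\frac{\nu s}2=\frac2A.$$
Since $2/A\le s/4$ and $\nu\le1/2$, we have $j\le s$ and $j\le\nu s+3/A$. Therefore
$$A(j^2+\nu s^2)\le3\nu As^2+18/A=O(\delta\kappa^2).\tag{7}$$

Let $\bar S_t=2\eta_t(1-\nu/2)j$ if $g_t=1$, and $\bar S_t=-\eta_t\nu s$ if $g_t=2$. These variables are independent with means $2\eta_t/A$, and
$$S_t=\bar S_t+\eta_t\,O(j^2+\nu s^2)-b_t,\qquad b_t:=2\eta_t\chi\alpha_{t+1,2}|L'_{g_t}(\theta_t)|\in[0,\alpha_{t+1,2}].$$
By (7), the remainder terms total $O(\delta\kappa^2)$. Since $\eta_t\le1$, so do the variances of the $\bar S_t$. Kolmogorov's inequality shows that, for a small enough constant $\delta$, with probability at least $7/8$,
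$$\Big|\sum_{i=k}^{t-1}\Big(S_i+b_i-\frac{2\eta_i}A\Big)\Big|\le\frac r4\qquad\text{for all }0\le k\le t\le T.\tag{8}$$

Assume that (8) and $\mathcal E$ hold, which has probability at least $3/4$. For $t\le\tau$, (4) and (8) give $\theta_t\le r-1+1/5+r/4\le-1/2$. Hence $(L_1-L_2)(\theta_t)\ge s/4$ at these times. Everywhere on $\Theta$ we have $L_1-L_2\ge-4sr$.

Since $s\kappa T=\delta\omega T\ge\delta T^{3/5}$, for every $t\ge\tau$ the log-odds (6) are at least
$$\eta_\alpha\big(s\kappa T/4-4srT-C_0\sqrt T\big)\ \ge\ \eta_\alpha s\kappa T/6\ \ge\ 2\ln T.$$
Thus $\sum_{t\ge\tau}b_t\le1/T\le r/4$. Also $\sum_{t\ge\tau}2\eta_t/A\ge9/5$. Now (5) and (8) give $r-\theta_T\le r/2$. The error is then at least $sr/4=\delta\omega/400$. ∎

## B From Discounted Regret to the Last Iterate

Let $\Phi$, $\mathcal A$ and $f$ be as in Section 4.2, with $\Phi$ being $\rho$-weakly convex in $\theta$ for some $\rho\ge0$. Let $(\theta_t,\alpha_t)$ be adapted to a filtration, with conditional expectations $\mathbb E_t$. In this appendix the rule that produces $\alpha_t$ is arbitrary. We assume
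$$\theta_{t+1}=\mathrm P_\Theta(\theta_t-\eta_t\hat v_t),\qquad\mathbb E_t\|\hat v_t\|^2\le\sigma^2,\qquad\|\mathbb E_t\hat v_t-v_t\|\le\zeta,\tag{9}$$
where $\sigma\ge G$ and $v_t$ is a subgradient of $\Phi(\cdot,\alpha_t)$ at $\theta_t$. With $\Phi_t=\Phi(\theta_t,\alpha_t)$, this means
$$\Phi(u,\alpha_t)\ge\Phi_t+\langle v_t,u-\theta_t\rangle-\tfrac\rho2\|u-\theta_t\|^2\qquad(u\in\Theta).\tag{10}$$
We allow a bias $\zeta$ because GRPO uses the same sample in the weight and in the gradient.

Fix $\lambda\in[1/T,1/2]$. Define the discounted regret
$$R_t=\max_{\alpha\in\mathcal A}\sum_{i<t}\lambda(1-\lambda)^{t-1-i}\big(\Phi(\theta_i,\alpha)-\Phi_i\big),\qquad R_0=0,$$
and suppose that $\mathbb ER_t\le\mathcal R$ for all $0\le t\le T$. Given $u_0\in\Theta$, put $m_0=f(u_0)$ and
$$d_t=\theta_t-u_t,\qquad u_{t+1}=(1-\lambda)u_t+\lambda\theta_t,\qquad m_{t+1}=(1-\lambda)m_t+\lambda\Phi_t+\tfrac{\lambda\rho}2\|d_t\|^2.$$

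**Lemma 1.** *For every $t$,*
$$f(u_t)\le m_t+R_t,\tag{11}$$
$$m_{t+1}+\frac{\lambda\,\mathbb E_t\|d_{t+1}\|^2}{2\eta_t(1-\lambda)}\le m_t+\frac{\lambda(1-\lambda)\|d_t\|^2}{2\eta_t}+\lambda\big(R_t+\rho\|d_t\|^2+\zeta\|d_t\|+\eta_t\sigma^2\big).\tag{12}$$

*Proof.* For each $\alpha$, weak convexity gives
$$\Phi(u_{t+1},\alpha)\le(1-\lambda)\Phi(u_t,\alpha)+\lambda\Phi(\theta_t,\alpha)+\tfrac{\lambda\rho}2\|d_t\|^2.$$
Subtracting $m_{t+1}$,
$$\Phi(u_{t+1},\alpha)-m_{t+1}\le(1-\lambda)\big(\Phi(u_t,\alpha)-m_t\big)+\lambda\big(\Phi(\theta_t,\alpha)-\Phi_t\big).$$
Unroll this, use $\Phi(u_0,\alpha)\le m_0$, and maximize over $\alpha$. This proves (11).

By (10) at $u=u_t$ and by (11), we have $\Phi_t\le m_t+R_t+\langle v_t,d_t\rangle+\frac\rho2\|d_t\|^2$. Hence
$$m_{t+1}-m_t\le\lambda\big(R_t+\langle v_t,d_t\rangle+\rho\|d_t\|^2\big).\tag{13}$$
Next, $u_{t+1}\in\Theta$ and $\theta_t-u_{t+1}=(1-\lambda)d_t$. Projection is nonexpansive, so $\|d_{t+1}\|\le\|(1-\lambda)d_t-\eta_t\hat v_t\|$. Squaring and using (9),
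$$\langle v_t,d_t\rangle\le\frac{(1-\lambda)^2\|d_t\|^2-\mathbb E_t\|d_{t+1}\|^2+\eta_t^2\sigma^2}{2\eta_t(1-\lambda)}+\zeta\|d_t\|.$$
Substituting into (13) and using $2(1-\lambda)\ge1$ proves (12). ∎

### B.1 Convex Losses

**Proposition 1.** *Let $\rho=0$ and let $\Theta$ have diameter at most $D$. Take $\lambda=(\ln T)/T$ and $\eta_t=\eta_0e^{-\lambda t}=\eta_0T^{-t/T}$, with $\eta_0=D\sqrt\lambda/\sigma$. Then*
$$\mathbb Ef(\theta_T)-\min_\Theta f\le3\sigma D\sqrt\lambda+(2\mathcal R+\zeta D)\ln T.$$

*Proof.* Choose $u_0$ to minimize $f$, and let $c_t=\lambda(1-\lambda)/(2\eta_t)$. Since $\eta_{t+1}\ge(1-\lambda)^2\eta_t$, we have $c_{t+1}\le\lambda/(2\eta_t(1-\lambda))$. Thus (12) telescopes, and $\|d_t\|\le D$ gives
$$\mathbb E\big[m_T+c_T\|d_T\|^2\big]\le\min_\Theta f+c_0D^2+\lambda T(\mathcal R+\zeta D)+\lambda\sigma^2\sum_{t<T}\eta_t.$$
By Lipschitz continuity and (11),
$$f(\theta_T)\le m_T+R_T+G\|d_T\|\le m_T+c_T\|d_T\|^2+R_T+\frac{G^2}{4c_T}.$$
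The remaining terms satisfy
$$c_0D^2\le\tfrac12\sigma D\sqrt\lambda,\qquad\lambda\sigma^2\sum_{t<T}\eta_t\le\frac{\lambda\sigma^2\eta_0}{1-e^{-\lambda}}\le\tfrac43\sigma D\sqrt\lambda,\qquad\frac{G^2}{4c_T}\le\frac{G^2\eta_0}{\lambda T}\le\sigma D\sqrt\lambda.$$
Adding these bounds and using $\lambda T=\ln T\ge1$ proves the claim. ∎

### B.2 Weakly Convex Losses

**Proposition 2.** *Let $\rho>0$, $\eta_t=\eta=\lambda/(4\rho)$ and $\Delta=f(\theta_0)-\inf_\Theta f$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla M(\theta_t)\|^2\le64\rho\Big(\frac\Delta{\lambda T}+\mathcal R\Big)+6\lambda\sigma^2+20\zeta^2.$$

*Proof.* Choose $u_0=\theta_0$, and let $P_t=m_t+\lambda\|d_t\|^2/(2\eta(1-\lambda))$. We have
$$\frac\lambda{2\eta(1-\lambda)}-\frac{\lambda(1-\lambda)}{2\eta}\ge\frac{\lambda^2}\eta=4\rho\lambda,\qquad\zeta\|d_t\|\le\rho\|d_t\|^2+\frac{\zeta^2}{4\rho}.$$
Hence (12) gives
$$\mathbb E_tP_{t+1}\le P_t+\lambda\Big(R_t-2\rho\|d_t\|^2+\frac{\zeta^2}{4\rho}+\eta\sigma^2\Big).\tag{14}$$

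Let $\hat\theta_t$ attain the minimum in $M(\theta_t)$, and put $e_t=\|\theta_t-\hat\theta_t\|$. As in [30], using $\hat\theta_t$ as a candidate in $M(\theta_{t+1})$ yields
$$\mathbb E_tM(\theta_{t+1})\le M(\theta_t)+2\rho\eta\big(\langle v_t,\hat\theta_t-\theta_t\rangle+\zeta e_t\big)+\rho\eta^2\sigma^2.\tag{15}$$
Using $u_t$ as a candidate in $M(\theta_t)$, and then (11), yields
$$f(\hat\theta_t)+\rho e_t^2\le m_t+R_t+\rho\|d_t\|^2.$$
Combine this with (10) at $u=\hat\theta_t$ and the identity $m_t-\Phi_t=(m_t-m_{t+1})/\lambda+\frac\rho2\|d_t\|^2$. We obtain
$$\langle v_t,\hat\theta_t-\theta_t\rangle\le f(\hat\theta_t)-\Phi_t+\tfrac\rho2e_t^2\le\frac{m_t-m_{t+1}}\lambda+R_t+\tfrac{3\rho}2\|d_t\|^2-\tfrac\rho2e_t^2.$$
Let $Q_t=2M(\theta_t)+m_t$. Since $4\rho\eta=\lambda$ and $\zeta e_t\le\frac\rho4e_t^2+\zeta^2/\rho$, inequality (15) becomes
$$\mathbb E_tQ_{t+1}\le Q_t+\lambda\Big(R_t+\tfrac{3\rho}2\|d_t\|^2-\tfrac\rho4e_t^2+\frac{\zeta^2}\rho+\frac{\eta\sigma^2}2\Big).\tag{16}$$

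Add (14) and (16). The terms in $\|d_t\|^2$ have a nonpositive sum and can be dropped. Initially $P_0+Q_0\le4f(\theta_0)$. At the end, (11) gives $\mathbb E[P_T+Q_T]\ge4\inf_\Theta f-2\mathcal R$. Summing over $t$,
$$\frac\rho{4T}\sum_{t<T}\mathbb Ee_t^2\le\frac{4\Delta+2\mathcal R}{\lambda T}+2\mathcal R+\frac{3\lambda\sigma^2}{8\rho}+\frac{5\zeta^2}{4\rho}.$$
Multiply by $16\rho$, and use $\|\nabla M(\theta_t)\|=2\rho e_t$ and $\lambda T\ge1$. ∎

## C Convergence Proofs for the Two Weight Updates

Fix $1\le t\le T$ and write $w_i=\lambda(1-\lambda)^{t-1-i}$ for $i<t$. Then $\sum_iw_i\le1$ and $\sum_iw_i^2\le\lambda$. The $w_i$ increase to $w_{t-1}=\lambda$. Summation by parts therefore gives, for any $y_0,\dots,y_t\in[0,Y]$,
$$\sum_{i<t}w_i(y_i-y_{i+1})\le\lambda Y.\tag{17}$$

### C.1 Fixed Share

Here $\mathcal A$ is the probability simplex and $\Phi(\theta,\alpha)=\sum_g\alpha_gL_g(\theta)$, so $f=\mathcal L_{\rm GR}$.

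**Lemma 2.** *Let $\lambda\in[1/T,1/2]$, and suppose $\gamma\le1$ in (3). Then Algorithm 1 satisfies the assumptions of Appendix B with*
$$\sigma=3G/\sqrt p,\qquad\zeta=2G\gamma,\qquad\mathcal R=6B\gamma.$$

*Proof.* We have $0\le\eta_\alpha\hat L_{i,g}\le\gamma\le1$. For the sampled group it follows that
$$\alpha_{i,g_i}\le\tilde\alpha_{i,g_i}\le e^\gamma\alpha_{i,g_i}\le(1+2\gamma)\alpha_{i,g_i}.$$
The estimator in (2) would be unbiased with $\alpha_i$ in place of $\tilde\alpha_i$. Its bias is therefore at most $\sum_gp_g\cdot2\gamma\alpha_{i,g}G/p_g=2G\gamma$. Its second moment is at most $9G^2\sum_g\alpha_{i,g}^2/p_g\le9G^2/p$.

For the regret, let $\Lambda=\ln(KT)$ and $y_{i,g}=-\ln\alpha_{i,g}$. Line 3 ensures $y_{i,g}\in[0,\Lambda]$ and $\ln\alpha_{i+1,g}\ge\ln\tilde\alpha_{i,g}-2/T$. Applying $e^x\le1+x+x^2$, valid for $x\le1$, to the denominator in (1) gives
$$\hat L_{i,g}-\langle\alpha_i,\hat L_i\rangle\le\frac{y_{i,g}-y_{i+1,g}+2/T}{\eta_\alpha}+\eta_\alpha\sum_{g'}\alpha_{i,g'}\hat L_{i,g'}^2.$$
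Multiply by $w_i$ and sum. By (17) and $\mathbb E_i\hat L_{i,g}^2\le B^2/p$,
$$\mathbb E\max_g\sum_{i<t}w_i\big(\hat L_{i,g}-\langle\alpha_i,\hat L_i\rangle\big)\le\frac{\lambda\Lambda+2/T}{\eta_\alpha}+\frac{\eta_\alpha B^2}p.\tag{18}$$

It remains to replace the estimates by the true losses. The sum $\sum_iw_i(\langle\alpha_i,\hat L_i\rangle-\Phi_i)$ has mean zero and does not depend on $g$. Let $U_g=\sum_iw_i(L_g(\theta_i)-\hat L_{i,g})$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, successive conditioning gives $\mathbb Ee^{aU_g}\le\exp(a^2\lambda B^2/(2p))$ for every $a>0$. Taking $a=\eta_\alpha/\lambda$,
$$\mathbb E\max_gU_g\le\frac1a\ln\sum_g\mathbb Ee^{aU_g}\le\frac{\lambda\ln K}{\eta_\alpha}+\frac{\eta_\alpha B^2}{2p}.\tag{19}$$
Add (18) and (19), and use $1/T\le\lambda$ and $\Lambda\ge1$. By (3),
$$\mathbb ER_t\le\frac{4\lambda\Lambda}{\eta_\alpha}+\frac{3\eta_\alpha B^2}{2p}=\tfrac{11}2B\gamma.\qquad∎$$

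**Proof of Theorem 2.** The claimed bound is $12(B+GD)\gamma\ln T$. If $\gamma>1$, it exceeds $B$ and holds trivially. Otherwise Proposition 1 and Lemma 2 bound the error by
$$9GD\sqrt{\lambda/p}+(12B+2GD)\gamma\ln T\le12(B+GD)\gamma\ln T.\qquad∎$$

**Proof of Theorem 3.** The stated $\gamma$ and $\lambda$ satisfy (3), and $1/T\le\lambda\le T^{-2/3}\le1/2$. Apply Proposition 2 and Lemma 2 with $\Delta\le B$, $1/(\lambda T)=\gamma$ and $\lambda/p\le\gamma^2$. The resulting bound is $64\rho\cdot7B\gamma+54G^2\gamma^2+80G^2\gamma^2$. ∎

**An alternative sampling rule.** Suppose step $t$ samples group $g$ with probability $p_{t,g}=\alpha_{t,g}/2+1/(2K)$. Use $p_{t,g}$ in (1) and (2), and use $\alpha_t$ in place of $\tilde\alpha_t$ in (2). Then $\zeta=0$ and we can take $\sigma=2G$. The regret argument in Lemma 2 only needs the conditional sampling probabilities to be at least $p$, so it applies with $p=1/(2K)$. With the learning rates of Proposition 1,
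$$\mathbb E\,\mathcal L_{\rm GR}(\theta_T)-\min_\Theta\mathcal L_{\rm GR}\le6GD\sqrt{\frac{\ln T}T}+12B\sqrt{\frac{2K\ln^3T\,\ln(KT)}T}.$$
This matches both terms of the lower bound of [6] up to logarithms.

### C.2 Projected Gradient Ascent

**Proof of Theorem 4.** Let $z_i=\mathbb E_i\hat z_i$. For every $\alpha\in\mathcal A$, concavity and nonexpansiveness of the projection give
$$\Phi(\theta_i,\alpha)-\Phi_i\le\frac{\|\alpha_i-\alpha\|^2-\|\alpha_{i+1}-\alpha\|^2}{2\eta_\alpha}+\frac{\eta_\alpha}2\|\hat z_i\|^2+\langle z_i-\hat z_i,\alpha-\alpha_0\rangle+\langle z_i-\hat z_i,\alpha_0-\alpha_i\rangle.$$
Multiply by $w_i$, sum, maximize over $\alpha$, and take expectations. Inequality (17) bounds the first term. The last term has mean zero and does not depend on $\alpha$. By orthogonality of martingale increments, the third term contributes at most
$$D_{\mathcal A}\,\mathbb E\Big\|\sum_iw_i(z_i-\hat z_i)\Big\|\le D_{\mathcal A}\sigma_{\mathcal A}\sqrt\lambda.$$
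Therefore
$$\mathbb ER_t\le\frac{\lambda D_{\mathcal A}^2}{2\eta_\alpha}+\frac{\eta_\alpha\sigma_{\mathcal A}^2}2+\sigma_{\mathcal A}D_{\mathcal A}\sqrt\lambda=2\sigma_{\mathcal A}D_{\mathcal A}\sqrt\lambda.$$
With this value of $\mathcal R$ and with $\zeta=0$, Proposition 1 gives part (a) and Proposition 2 gives part (b). ∎
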